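\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\ans}{\mathcal{A}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cert}{\overline{L}}
\newcommand{\fit}{\mathrm{Fit}}
\newcommand{\claim}[1]{\par\medskip\noindent\underline{Claim #1:}\ }
\newcommand{\claimproof}[1]{\par\smallskip\noindent\underline{Proof of claim #1:}\ }

\title{Cascades with Appeals:\\ Near-Optimal Average Cost at a Certified Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time learning algorithm that competes with noisy cascades
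whose stages may be accurate only because of the stages before them. Costs are
additive, and a cascade is judged by its \emph{certified loss}, which charges
each example the worst conditional loss of any stage up to the one that answers
it. If a $K$-stage cascade of pre-trained models has certified loss $\lambda$,
we learn an adaptive policy with loss at most $(1+\delta)\lambda+\epsilon$ and
$O(\delta^{-1}\log(K/\epsilon))$ times its average cost, under any data
distribution. Given a training oracle, a version with additive error holds when
the predictors must also be trained. Under standard hardness assumptions, the
logarithm is necessary, certified loss cannot be replaced by true loss, and no
efficient algorithm that outputs a fixed order of models comes within a factor
$2^{\log^{1-\xi}N}$ on pools of $N$ models, for any fixed $\xi>0$.
\end{abstract}

\section{Introduction}

A cascade runs a sequence of models, each of which may abstain, and returns the
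first prediction it gets. An early stage can be useful in two ways. It can
answer many examples cheaply, or it can remove the examples on which a later
cheap stage would be wrong. The last stage of a detection cascade, for instance,
accepts everything it sees, and is accurate only because of the filters in
front of it.

\citet{streeter} gave a greedy algorithm that builds a cascade from a pool of
models under an accuracy constraint, and proved that its cost on a validation
set is within a factor 4 of optimal. That guarantee accounts only for the first
kind of usefulness. The comparison is with cascades in which every model meets
the constraint \emph{by itself}, on each set of remaining examples that the
greedy algorithm encounters. Against other cascades the ratio is unbounded.
Suppose that we must match a perfect reference model of cost $C$. Let $m_2$ cost
1, never abstain, and err on a $1/(2C)$ fraction of the examples. Let $m_1$ cost
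1 and answer exactly those examples, correctly. The cascade $(m_1,m_2)$ is
perfect and costs at most 2, but the greedy rule selects the reference model and
pays $C$.

In this work we compete with cascades whose stages depend on one another in
this way, to any depth. The labels may be noisy. There is one overall accuracy
target, so accurate early stages may compensate for less accurate later ones.
The guarantees concern the data distribution, not only the validation set. We
need two restrictions: costs are additive, and the competing cascade is judged
by its \emph{certified loss} (Definition~\ref{def:cert}). This is an upper bound
on its true loss. The two agree when the cascade makes no errors, and more
generally when each stage has a uniform error rate and these rates do not
decrease along the cascade.

Our algorithm does not return a cascade. It returns a random choice between two
\emph{appeal policies}, each of which works in two steps:
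\begin{enumerate}
\item It runs an ordinary cascade to get a provisional answer.
\item It runs a list of models chosen to catch the mistakes of the model that
gave this answer. If one of them answers, that model takes over, and its own
list is run in turn.
\end{enumerate}
If some cascade of at most $K$ pre-trained models has certified loss $\lambda$,
then our policy has loss at most $(1+\delta)\lambda+\epsilon$, at
$O(\delta^{-1}\log(K/\epsilon))$ times that cascade's average cost
(Theorem~\ref{thm:main}). The running time and sample size are polynomial. The
same cost bound holds, with loss $\lambda+\delta+\epsilon$, when only the
abstention rules are given and the predictors come from a training oracle, such
as an ensemble fit or an architecture search. This also yields a guarantee
against adaptive trees that consist of one long path with side branches of
bounded depth (Corollary~\ref{cor:thin}).

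Streeter asked for stronger theory to support adaptive policies over linear
cascades. We find that adaptivity has a computational advantage, even when a
cheap and perfect linear cascade exists. Unless NP has randomized
quasi-polynomial-time algorithms, one cannot efficiently find a fixed order of
models that achieves error $1/3$ within a factor $2^{\log^{1-\xi}N}$ of that
cascade's cost, whatever rules are used to stop and to combine predictions
(Theorem~\ref{thm:order}). Here $N$ is the size of the pool and $\xi>0$ is any
constant. On the same instances our algorithm achieves any constant error
within a factor $O(\log N)$. We also show that the logarithm is necessary unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, and that competing with true loss in place
of certified loss would give an efficient algorithm for learning DNF formulas
(Theorems~\ref{thm:log} and~\ref{thm:dnf}).

\section{Abstaining models and certified loss}\label{sec:models}

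Examples $z=(x,y)$ are drawn from an unknown distribution $\dist$. Predicting
$\hat y$ on $z$ incurs a loss $\ell(\hat y,z)\in[0,1]$. For a predictor $f$ and
a set $G$ of examples, let $\ell(f,G)=\sum_{z\in G}\ell(f(x),z)$. Sets of
examples are always counted with multiplicity.

We have a pool $M$ of $N$ \emph{abstaining models}. A model $m$ consists of a
\emph{gate}, which decides from $x$ whether $m$ answers or abstains, and a
finite non-empty class $H_m$ of predictors, called \emph{heads}. It has a cost
$c(m)>0$, which pays for evaluating the gate and any one head. Costs add over
evaluations. We write $\ans(m,G)$ for the examples in $G$ that $m$ answers, and
$\ans(P,G)=\bigcup_{m\in P}\ans(m,G)$. Let $d=\max_m\ln|H_m|$.

The pool is \emph{pre-trained} if every model has a single head. A network with
a confidence threshold is such a model, and different thresholds count as
different models. For other pools we assume an oracle $\fit(m,G)$ that returns
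an $f\in H_m$ with
\[
\ell(f,G)\le\min_{f'\in H_m}\ell(f',G)+\epsilon|G| ,
\]
where $\epsilon$ is the accuracy parameter of the algorithm. For pre-trained
pools the oracle is trivial.

A \emph{cascade} $S$ is a sequence of distinct models $m_1,\dots,m_k$ with heads
$f_i\in H_{m_i}$. The \emph{stage} $i(x)$ of an input is the least $i$ such that
$m_i$ answers. The cascade evaluates $m_1,\dots,m_{i(x)}$ and predicts
$f_{i(x)}(x)$. If all $k$ models abstain, we set $i(x)=k+1$ and say that the
cascade \emph{gives up}. Giving up is always charged loss 1, so replacing it by
a fixed prediction can only help. For a cascade or any other policy, $L(\cdot)$
and $C(\cdot)$ denote expected loss and expected cost under $\dist$.

The \emph{pattern} of an input is the set of models in the pool that answer it.
The stage of an input is determined by its pattern.

\begin{definition}\label{def:cert}
Let $S$ be a cascade with $k$ stages. For $i\le k$, let $\theta_i$ be the
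largest conditional expected loss of $S$ given a pattern, over all patterns of
positive probability whose stage is at most $i$. If there are none, let
$\theta_i=0$. Let $\theta_{k+1}=1$. The \emph{certified loss} of $S$ is
$\cert(S)=\E[\theta_{i(x)}]$.
\end{definition}

Thus $\theta_1\le\dots\le\theta_{k+1}$ and $L(S)\le\cert(S)$. The definition
places no condition on how $f_i$ behaves on the examples that earlier stages
answer. Three cases are worth noting.
\begin{enumerate}
\item If $L(S)=0$ then $\cert(S)=0$. Taking $y$ to be the output of a reference
model, this covers every cascade that reproduces the reference.
\item If the conditional loss is at most $\eta$ on every pattern, then
$\cert(S)\le\eta$. This covers labels that are generated by $S$ and corrupted by
Massart noise.
\item If the conditional loss depends only on the stage and is non-decreasing in
it, then $\cert(S)=L(S)$. The ImageNet cascade tabulated by \citet{streeter} has
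this ordering at the level of stage averages, with accuracies falling from 88\%
to 45\%. Our condition is stronger, because it concerns patterns.
\end{enumerate}

\section{Policy generation algorithm}

We first describe an algorithm that trades cost against loss at a given price
(\S\ref{sec:algorithm}), and then use it to meet an accuracy target
(\S\ref{sec:constraints}). We prove the guarantee in \S\ref{sec:theory} and the
lower bounds in \S\ref{sec:hardness}. In \S\ref{sec:adaptive} we apply the
guarantee to a class of adaptive benchmarks.

The parameters are a number of stages $K\ge1$, a number $\delta\in(0,1/4]$, and
a number $\epsilon\in(0,1/2]$ whose reciprocal is an integer. Let
$\Theta=\{0,\epsilon,2\epsilon,\dots,1\}$, and define
\[
Q=N|\Theta|,\qquad \zeta=\frac{\epsilon}{Q},\qquad B=\frac{K}{\epsilon},\qquad
T=\left\lceil\frac{2}{\delta}\ln\frac{B}{\epsilon}\right\rceil .
\]
The input is a validation set $R$ of $n$ independent examples from $\dist$. We
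write $\hat L$ and $\hat C$ for average loss and cost on $R$.

A \emph{node} is a pair $v=(m,\theta)\in M\times\Theta$, so there are $Q$ nodes.
We call $\theta$ the node's \emph{promise}. It is the average loss we aim for on
the examples sent to $v$. A node answers when its model does.

\begin{definition}
An \emph{appeal policy} consists of an entry list and, for each node
$v=(m,\theta)$, an appeal list and a head from $H_m$. Each list is a sequence of
distinct nodes, and the appeal lists form an acyclic graph. On input $x$, the
policy evaluates the entry list in order and moves to the first node that
answers. It gives up if none does. At a node $v$, it evaluates the appeal list
of $v$ in order and moves to the first node that answers. If none does, it
\emph{stops at} $v$ and predicts with the head of $v$.
\end{definition}

The policy remembers only its current node and its position in one list. Its
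size is therefore bounded independently of $n$, which is why it generalizes.

\subsection{The relabeling algorithm}\label{sec:algorithm}

Fix a \emph{price} $p>0$, measured in loss per unit of cost. Give each model,
and each of its nodes, the integer \emph{weight} $w(m)=\lceil Bp\,c(m)\rceil$.
Then $w(m)\ge1$ and
\begin{equation}\label{eq:round}
p\,c(m)\le \frac{w(m)}{B}\le p\,c(m)+\frac{\epsilon}{K}.
\end{equation}

Each node $v$ has an integer \emph{height} $h(v)$, initially 0. The height is an
optimistic estimate of the total weight of the stages that must precede $v$
before it can keep its promise. Algorithm~\ref{alg:main} builds a policy as if
these estimates were right. When some node cannot keep its promise, the
algorithm raises that node and starts again.

\paragraph{The entry list.}
Let $G$ be the set of examples not yet answered. The \emph{index} of a node
$v=(m,\theta)$ is
\[
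I(v,G)=\theta+\frac{h(v)}{B}+\frac{\delta\,w(m)\,|G|}{B\,|\ans(m,G)|},
\]
or $\infty$ if $\ans(m,G)$ is empty. The three terms account for loss, for the
cost of appeals, and for the cost of the entry list. We repeatedly append a node
of least index, as long as this is better than giving up.

\begin{algorithm}[t]
\caption{AppealPolicy($R;p$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $h(v)=0$ for every node $v$.
\STATE Empty all lists, give each node an arbitrary head, and set $G=R$.\label{line:restart}
\WHILE{$G\ne\emptyset$ and $\min_v I(v,G)<1$}
  \STATE Append a node $v$ of least index to the entry list, and set $G=G\setminus\ans(v,G)$.
\ENDWHILE
\FOR{each node $v$, in order of decreasing height}
  \STATE Let $G_v$ be the set of examples in $R$ that reach $v$ under the current lists.
  \IF{$G_v\ne\emptyset$}
    \STATE Run Review($v,G_v$). If it fails, increase $h(v)$ by 1 and go to line~\ref{line:restart}.
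  \ENDIF
\ENDFOR
\STATE {\bfseries return} the current policy
\end{algorithmic}
\end{algorithm}

\paragraph{The appeal lists.}
Fix a node $v=(m,\theta)$. We give each example a \emph{risk} $\omega_m(z)$. For
a pre-trained pool this is the loss of the head of $m$ on $z$, and for other
pools it is 1. In both cases
\begin{equation}\label{eq:risk}
\ell(f(x),z)\le\omega_m(z)\le1\qquad\text{for all } f\in H_m .
\end{equation}
We write $\omega_m(G)$ for the total risk of $G$.

The \emph{drop} from $v$ to another node $v'$ is $h(v)-h(v')$. We call $v'$ a
\emph{candidate} for $v$ if it has the same promise as $v$ and its drop is at
least $w(v')$. A candidate has \emph{class} $a\ge 0$ if its drop lies in
$[2^a,2^{a+1})$.

The procedure $\mathrm{Batch}(v,F)$ selects a set of candidates, going through
the classes in increasing order. Within class $a$ it repeatedly selects a
candidate $v'$ that maximizes $\omega_m(\ans(v',F'))/w(v')$, where $F'$ is the
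part of $F$ not answered by any node selected so far. It leaves the class once
the weight selected in that class is at least $2^{a+1}$, or when no candidate in
the class has a positive ratio. Algorithm~\ref{alg:review} builds the appeal
list of $v$ from at most $T$ batches.

\begin{algorithm}[t]
\caption{Review($v,G$), where $v=(m,\theta)$}\label{alg:review}
\begin{algorithmic}[1]
\STATE Set $F=G$.
\FOR{$T$ rounds}
  \STATE Set the head of $v$ to $f=\fit(m,F)$.
  \STATE If $\ell(f,F)\le(\theta+\epsilon)|F|+\delta\,\omega_m(F)+\zeta n$, {\bfseries return} success.\label{line:test}
  \STATE Let $P=\mathrm{Batch}(v,F)$.
  \STATE If $\omega_m(\ans(P,F))<\frac{\delta}{2}\,\omega_m(F)$, {\bfseries return} failure.
  \STATE Add $P$ to the appeal list of $v$, keeping the list sorted by increasing drop.
  \STATE Set $F=F\setminus\ans(P,F)$.
\ENDFOR
\STATE {\bfseries return} success
\end{algorithmic}
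\end{algorithm}

Sorting by increasing drop makes the costs of successive appeals telescope. An
example that runs through a long stretch of a list either stops or moves to a
much lower node.

Two facts follow directly from the construction. First, every node of the entry
list has height less than $B$, and each appeal lowers the height by at least 1.
So an example visits at most $B$ nodes, only nodes of height less than $B$ are
reviewed, and Algorithm~\ref{alg:main} restarts at most $QB$ times. Second, a
node is reached only from the entry list and from higher nodes, so $G_v$ does
not change during the rest of the pass in which $v$ is reviewed.

\subsection{Accuracy constraints}\label{sec:constraints}

Suppose that we are given a target $\lambda\in[0,1)$ for the loss. Define
\[
\Lambda=\begin{cases}
(1+4\delta)\lambda+14\epsilon&\text{for a pre-trained pool,}\\
\lambda+4\delta+14\epsilon&\text{otherwise.}
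\end{cases}
\]
Let $c_{\min}$ be the least cost in the pool and $c_{\mathrm{sum}}$ the total
cost. The procedure $\mathrm{TargetPolicy}(R;\lambda)$ has three steps.
\begin{enumerate}
\item For each $b=2^{i+2}c_{\min}$ with
$0\le i\le\lceil\log_2(c_{\mathrm{sum}}/c_{\min})\rceil$, and each integer
$1\le j<1/\epsilon$, run Algorithm~\ref{alg:main} at price $p=j\epsilon/b$. Give
the resulting policy $\pi$ the cost estimate
$\tilde C(\pi)=\hat C(\pi)+16T\epsilon/p$.
\item Add the policy that gives up immediately, with $\tilde C=0$.
\item Among mixtures of two of these policies with $\hat L\le\Lambda+\epsilon$,
return one that minimizes $\tilde C$.
\end{enumerate}
A mixture flips a biased coin on each input to choose a policy, and
$\hat L,\tilde C,L,C$ extend to mixtures linearly. Step 3 solves a linear
program in one variable for each pair.

Streeter's relative accuracy constraint fits this form. Let $q$ be an accuracy
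metric with values in $[0,1]$, let $f_{\mathrm{ref}}$ be a reference model, and
let $\alpha\in(0,1]$. Take
\[
\ell(\hat y,z)=\tfrac12\bigl(1+\alpha\,q(f_{\mathrm{ref}}(x),y)-q(\hat y,y)\bigr),
\qquad\lambda=\tfrac12 .
\]
A cascade that always answers has $\cert\le1/2$ if, on every pattern, its
expected accuracy is at least $\alpha$ times that of the reference. With
$\delta=\epsilon$, Theorem~\ref{thm:main} below gives a policy whose accuracy is
at least $\alpha$ times that of the reference, minus $O(\epsilon)$. Its cost is
within $O(\epsilon^{-1}\log(K/\epsilon))$ of every such $K$-stage cascade.

\subsection{Theoretical results}\label{sec:theory}

The analysis has three parts. Lemma~\ref{lem:sample} relates $R$ to $\dist$.
Lemmas~\ref{lem:batch} and~\ref{lem:valid} show that no stage of any cascade is
raised above the weight of its predecessors. Lemma~\ref{lem:entry} shows that,
with such heights, the entry list is competitive.

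Call $R$ \emph{representative} if each of the following functions of $z$ has an
average on $R$ within $\zeta$ of its expectation. Here $\pi$ ranges over appeal
policies, $v$ over nodes, $S$ over cascades, and $i$ over the stages of $S$.
\begin{enumerate}
\item[(a)] The loss of $\pi$.
\item[(b)] For each position in each list of $\pi$, the indicator that $\pi$
evaluates that position.
\item[(c)] $(\ell(f_i(x),z)-\theta_i)\cdot\mathbb{I}[\pi\text{ stops at }v\text{ and }i(x)=i]$.
\item[(d)] $\mathbb{I}[i(x)=i]$, including the case $i=k+1$.
\end{enumerate}
This property does not involve the price or the costs.

\begin{lemma}\label{lem:sample}
There is an $n_0=O\bigl(\zeta^{-2}(Q^2\log Q+Qd+\log(1/\beta))\bigr)$ such that,
if $n\ge n_0$, then $R$ is representative with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
A policy has $Q+1$ lists, with at most $(Q+1)^Q$ choices for each, and at most
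$e^{Qd}$ choices of heads. There are at most $(N+1)^Ne^{Nd}$ cascades. So the
number of functions in (a)--(d) is $\exp(O(Q^2\log Q+Qd))$. All of them take
values in $[-1,1]$. Apply Hoeffding's inequality and a union bound.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $v=(m,\theta)$ and $P=\mathrm{Batch}(v,F)$. The members of $P$ in class $a$
have total weight less than $2^{a+2}$. Moreover, let $P^*$ be any set of
candidates whose members in class $a$ have total weight at most $2^{a+1}$, for
every $a$. Then
\[
\omega_m(\ans(P,F))\ge\tfrac12\,\omega_m(\ans(P^*,F)).
\]
\end{lemma}
\begin{proof}
Before the last selection in class $a$, the weight selected in that class is
less than $2^{a+1}$. The weight of the last node is at most its drop, which is
also less than $2^{a+1}$. This proves the first statement.

Let $F_0=F\setminus\ans(P,F)$. Let $P^*_a$ be the part of $P^*$ in class $a$,
and let $r_a=\omega_m(\ans(P^*_a,F_0))$. If $r_a>0$, then some member of $P^*_a$
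has ratio at least $r_a/2^{a+1}$ with respect to $F_0$. Since $F'\supseteq F_0$
at all times, its ratio is at least this large throughout the procedure. Hence
the procedure selects weight at least $2^{a+1}$ in class $a$, always at ratio at
least $r_a/2^{a+1}$. These selections remove risk at least $r_a$ from $F'$.
Summing over classes,
\[
\omega_m(\ans(P,F))\ge\sum_a r_a\ge\omega_m(\ans(P^*,F_0))
\ge\omega_m(\ans(P^*,F))-\omega_m(\ans(P,F)).\qedhere
\]
\end{proof}

For a cascade $S$ with $k$ stages, let $W_i=\sum_{j\le i}w(m_j)$, with $W_0=0$.
We say that the heights are \emph{valid} for $S$ if
\[
h(m_i,\theta)\le W_{i-1}\qquad\text{for all } i\le k
\text{ and all }\theta\in\Theta\text{ with }\theta\ge\theta_i .
\]

\begin{lemma}\label{lem:valid}
If $R$ is representative, then throughout Algorithm~\ref{alg:main} the heights
are valid for every cascade.
\end{lemma}
\begin{proof}
Fix a cascade $S$. The initial heights are valid, and heights rise one unit at a
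time. So assume that the current heights are valid, and let $v=(m_i,\theta)$
have $\theta\ge\theta_i$ and $h(v)=W_{i-1}$. It suffices to show that a review
of $v$ cannot fail. Write $\omega=\omega_{m_i}$, and let
$P^*=\{(m_j,\theta):j<i\}$.

For $j<i$ we have $\theta\ge\theta_i\ge\theta_j$. By validity, the drop from $v$
to $(m_j,\theta)$ is at least
\[
W_{i-1}-W_{j-1}=w(m_j)+\dots+w(m_{i-1}).
\]
In particular, every member of $P^*$ is a candidate. If $j$ is the least index
of a member in class $a$, then the members in class $a$ have total weight at
most the drop to $(m_j,\theta)$, which is less than $2^{a+1}$. Thus $P^*$
satisfies the hypothesis of Lemma~\ref{lem:batch}.

Consider a round in which the test on line~\ref{line:test} of
Algorithm~\ref{alg:review} does not pass. By the guarantee on $\fit$,
\begin{equation}\label{eq:toobig}
\ell(f_i,F)>\theta|F|+\delta\,\omega(F)+\zeta n .
\end{equation}
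The set $F$ consists of the examples in $R$ on which the partially built policy
$\pi$ stops at $v$. The model $m_i$ answers all of them, so
$F_1=F\setminus\ans(P^*,F)$ consists of the examples in $R$ on which $\pi$ stops
at $v$ and $i(x)=i$. This event is a union of patterns of stage $i$. By the
definition of $\theta_i$, the corresponding function in (c) has expectation at
most 0. Therefore
\[
\ell(f_i,F_1)\le\theta_i|F_1|+\zeta n\le\theta|F|+\zeta n .
\]
Subtracting this from \eqref{eq:toobig} and using \eqref{eq:risk},
\[
\omega(\ans(P^*,F))\ge\ell(f_i,\ans(P^*,F))>\delta\,\omega(F).
\]
By Lemma~\ref{lem:batch}, the batch answers examples of total risk more than
$\frac\delta2\omega(F)$. The round does not fail.
\end{proof}

Define the \emph{charge} of an example in $R$ as follows. If the example is
removed from $G$ when $v$ is appended to the entry list, its charge is the index
of $v$ at that time. If it is never removed, its charge is 1. For a cascade $S$,
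let $\theta'_i$ be $\theta_i$ rounded up to $\Theta$. Define
$u(z)=\min\{1,\ \theta'_i+2W_i/B\}$ if $i(x)=i\le k$, and $u(z)=1$ if $S$ gives
up on $x$.

\begin{lemma}\label{lem:entry}
If the heights are valid for $S$, the charges sum to at most
$\frac1{1-\delta}\sum_{z\in R}u(z)$.
\end{lemma}
\begin{proof}
Sort the values of $u$ on $R$ as $u_1\ge\dots\ge u_n$, and let
$U(t)=u_{\lfloor t\rfloor+1}$ for $0\le t<n$. We first show that every
$G\subseteq R$ of size $g\ge1$ satisfies
\begin{equation}\label{eq:index}
\min\{1,\ \min_v I(v,G)\}\le U((1-\delta)g).
\end{equation}
Write $u^*$ for the right side, and assume $u^*<1$, since otherwise there is
nothing to prove. At most $(1-\delta)g$ examples of $R$ have $u(z)>u^*$. So at
least $\delta g$ examples of $G$ have $u(z)\le u^*$. Let $i$ be the largest
stage of any of these. Then $i\le k$ and $\theta'_i+2W_i/B\le u^*$. The models
$m_1,\dots,m_i$ have total weight $W_i$ and together answer at least $\delta g$
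examples of $G$. Hence some $j\le i$ has $|\ans(m_j,G)|/w(m_j)\ge\delta g/W_i$.
By validity, the node $(m_j,\theta'_i)$ has height at most $W_{j-1}\le W_i$. Its
index is therefore at most $\theta'_i+2W_i/B\le u^*$, proving \eqref{eq:index}.

Number the examples $n,n-1,\dots,1$ in the order in which they are removed,
putting those that are never removed last. Example $r$ receives its charge at a
time when $|G|\ge r$, and the charge equals the left side of \eqref{eq:index}.
Since $U$ is non-increasing, the charge is at most
$U((1-\delta)r)\le\int_{r-1}^{r}U((1-\delta)t)\,dt$. The sum of the charges is
thus at most
\[
\int_0^nU((1-\delta)t)\,dt\le\frac1{1-\delta}\int_0^nU(t)\,dt
=\frac1{1-\delta}\sum_{z\in R}u(z).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Assume additive costs and, unless the pool is pre-trained, access to the oracle
$\fit$. Let $\lambda\in[0,1)$. Suppose that some cascade with at most $K$ stages
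has certified loss at most $\lambda$, and let $\opt$ be the least expected cost
of such a cascade. If $n\ge n_0$, then with probability at least $1-\beta$ the
mixture $\pi=\mathrm{TargetPolicy}(R;\lambda)$ satisfies
\[
C(\pi)\le64\,T\cdot\opt=O\!\left(\frac1\delta\log\frac K\epsilon\right)\cdot\opt
\]
and
\[
L(\pi)\le\begin{cases}
(1+4\delta)\lambda+16\epsilon&\text{for a pre-trained pool,}\\
\lambda+4\delta+16\epsilon&\text{otherwise.}
\end{cases}
\]
The running time and the number of oracle calls are polynomial in $n$, $N$, $K$,
$1/\epsilon$, $1/\delta$ and the bit length of the costs.
\end{theorem}

Rescaling $\delta$ and $\epsilon$ gives the bounds stated in the introduction.
One can always take $K=N$.

\begin{proof}
The running time follows from the bound of $QB$ on the number of restarts.
Assume that $R$ is representative, and let $S$ be a cascade that attains $\opt$.
In the first three claims, $\pi$ is the output of Algorithm~\ref{alg:main} at an
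arbitrary price $p$, and $h$ denotes the final heights. For an example $z$, let
$\theta(z)$ and $h(z)$ be the promise and height of the node to which the entry
list sends it. If $\pi$ gives up, let $\theta(z)=1$ and $h(z)=0$. Let $s(z)$ be
the total weight evaluated on $z$ in the entry list. The definition of the index
gives
\begin{equation}\label{eq:charges}
\text{sum of charges}=\sum_{z\in R}\left(\theta(z)+\frac{h(z)+\delta\,s(z)}{B}\right).
\end{equation}

\claim{1}
$\displaystyle\frac{p\,\hat C(\pi)}{8T}\le\frac1n\sum_{z\in R}\frac{h(z)+\delta\,s(z)}{B}$,
and $C(\pi)\le\tilde C(\pi)$.

\claimproof{1}
Consider a prefix of an appeal list that ends in a node of drop $\Delta$ and
class $a$. The list is sorted by drop and consists of at most $T$ batches. By
Lemma~\ref{lem:batch}, the prefix has weight at most
$T\sum_{a'\le a}2^{a'+2}\le8T\cdot2^a\le8T\Delta$. So a move from $v$ to $v'$
uses weight at most $8T(h(v)-h(v'))$, and the whole list of $v$ has weight at
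most $8T\,h(v)$. Along the path of $z$ these bounds sum to at most $8T\,h(z)$.
By \eqref{eq:round}, $p$ times the cost of $\pi$ on $z$ is at most
$(s(z)+8T\,h(z))/B$. The first inequality follows because $8T\ge1/\delta$.

The entry list contains each model at most once. Each of its nodes had index
less than 1, and so has weight less than $B/\delta\le8TB$. Each appeal list has
total weight at most $8TB$. So all list positions together have weight at most
$8TB(N+Q)\le16TBQ$, and cost at most $16TQ/p$. By (b),
$C(\pi)-\hat C(\pi)\le16TQ\zeta/p=16T\epsilon/p$.

\claim{2}
$\displaystyle\hat L(\pi)\le\frac1n\sum_{z\in R}\theta(z)+3\epsilon+\delta\,\Omega$,
where $\Omega=\hat L(\pi)$ for a pre-trained pool and $\Omega=1$ otherwise.

\claimproof{2}
Let $v=(m,\theta)$ be a node reviewed in the last pass, let $f_v$ be its head,
and let $F_v\subseteq G_v$ be the examples that stop at $v$. Either the test on
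line~\ref{line:test} passed for $f_v$ and $F_v$, or all $T$ rounds were
completed. In the second case,
\[
\ell(f_v,F_v)\le\omega_m(F_v)\le(1-\delta/2)^T|G_v|\le\epsilon|G_v|/B .
\]
In both cases,
\[
\ell(f_v,F_v)\le\theta|F_v|+\epsilon|F_v|+\zeta n+\epsilon|G_v|/B+\delta\,\omega_m(F_v).
\]
Sum this over $v$, and add 1 for each example on which $\pi$ gives up. Appeals
preserve the promise, so the terms $\theta|F_v|$ and the added ones total
$\sum_z\theta(z)$. Each of the next three terms sums to at most $\epsilon n$:
the sets $F_v$ are disjoint, there are $Q$ nodes, and each example lies in at
most $B$ of the sets $G_v$. The last term sums to at most $\delta\,\Omega n$.

\claim{3}
$\displaystyle\hat L(\pi)+\frac{p\,\tilde C(\pi)}{8T}\le\Lambda+4p\cdot\opt$.

\claimproof{3}
For $i\le k\le K$, \eqref{eq:round} gives
$W_i/B\le p\sum_{j\le i}c(m_j)+\epsilon$. Also $\theta'_i\le\theta_i+\epsilon$.
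Hence $\E[u]\le\lambda+2p\cdot\opt+3\epsilon$. The value of $u$ lies in $[0,1]$
and depends only on the stage. So by (d), its average on $R$ exceeds $\E[u]$ by
at most $(k+1)\zeta\le\epsilon$. Claims 1 and 2, equation \eqref{eq:charges},
and Lemmas~\ref{lem:valid} and~\ref{lem:entry} now give
\[
\hat L(\pi)-\delta\,\Omega+\frac{p\,\hat C(\pi)}{8T}
\le\frac{\lambda+2p\cdot\opt+4\epsilon}{1-\delta}+3\epsilon .
\]
If $\Omega=1$, we use $(1-\delta)^{-1}\le1+\frac43\delta\le\frac43$. If
$\Omega=\hat L(\pi)$, we divide by $1-\delta$ and use
$(1-\delta)^{-2}\le1+4\delta\le2$. In both cases
\[
\hat L(\pi)+\frac{p\,\hat C(\pi)}{8T}\le\Lambda-2\epsilon+4p\cdot\opt .
\]
Replacing $\hat C$ by $\tilde C$ adds exactly $2\epsilon$ to the left side.

\claim{4}
Some mixture considered by TargetPolicy has $\hat L\le\Lambda+\epsilon$ and
$\tilde C\le64\,T\cdot\opt$.

\claimproof{4}
Since $\lambda<1$, the cascade $S$ is not empty, and
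$c_{\min}\le\opt\le c_{\mathrm{sum}}$. So one of the values of $b$ lies in
$[4\,\opt,8\,\opt]$. Fix it, and let $p_j=j\epsilon/b$ for $1\le j\le1/\epsilon$.
For $j<1/\epsilon$ let $\pi_j$ be the policy found at price $p_j$, and let
$\pi_{1/\epsilon}$ be the policy that gives up. Put
$e_j=\tilde C(\pi_j)/(8T)-b$, so that $e_j\ge-b$. Then
\[
\hat L(\pi_j)\le\Lambda-p_je_j\qquad\text{for all } j .
\]
For $j<1/\epsilon$ this follows from claim 3. For $j=1/\epsilon$ it holds because
$p_je_j=-1$.

Let $j$ be the least index with $e_j\le0$. If $j=1$, then $\pi_1$ has
$\hat L\le\Lambda+\epsilon$ and $\tilde C\le8Tb$. Otherwise choose $\mu\in[0,1]$
with $\mu e_{j-1}+(1-\mu)e_j=0$, and mix $\pi_{j-1}$ and $\pi_j$ with
probabilities $\mu$ and $1-\mu$. The mixture has $\tilde C=8Tb$ and
\[
\hat L\le\Lambda-\mu p_{j-1}e_{j-1}-(1-\mu)p_je_j
=\Lambda-(1-\mu)(p_j-p_{j-1})e_j\le\Lambda+\epsilon .
\]
This proves the claim, because $8Tb\le64\,T\cdot\opt$.

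\medskip
By claims 1 and 4, the mixture returned has $C\le\tilde C\le64\,T\cdot\opt$. By
(a), it has $L\le\hat L+\zeta\le\Lambda+2\epsilon$.
\end{proof}

The proof uses the definition of $\theta_i$ only through monotonicity and the
expectations in (c). So the stages need not be accurate on every individual
pattern. After enlarging $n$ by a constant factor, the theorem holds for any
fixed non-decreasing sequence $\theta_1,\dots,\theta_k$ in $[0,1]$ that makes
those expectations at most $\zeta/2$, with $\E[\theta_{i(x)}]$ in place of
$\cert(S)$.

\subsection{Hardness results}\label{sec:hardness}

We now show that the adaptive output, the logarithm and the use of certified
loss are all needed. Every pool in this section is pre-trained. A learning
algorithm may be randomized and may draw examples from $\dist$. It must return
a policy that runs in polynomial time and sees its input only through the
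outputs of the models it pays for.

A policy has \emph{fixed order} if it evaluates models in a sequence listed in
advance. Its decision to stop, and its prediction, may be any functions of the
outputs seen so far. We also allow mixtures of such policies. This class
includes cascades whose stages are ensembles of all earlier models.

\begin{theorem}\label{thm:order}
Fix $\xi\in(0,1)$, and assume
$\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. Consider
binary classification problems in which some cascade has zero error, and let
$\opt$ be the least cost of such a cascade. No polynomial-time algorithm finds,
with probability at least $2/3$, a fixed-order policy with error at most $1/3$
and cost at most $2^{\log^{1-\xi}N}\cdot\opt$.
\end{theorem}

\begin{proof}
A \emph{projection game} consists of a biregular bipartite graph $(U,V,E)$,
alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\psi_e:\Sigma_U\to\Sigma_V$ for
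each edge. A labeling $(a_u),(b_v)$ satisfies $e=(u,v)$ if $\psi_e(a_u)=b_v$.
The \emph{value} of the game is the largest fraction of edges that a labeling
satisfies. We use the following consequence of the PCP theorem and parallel
repetition \citep{almss,raz,feige}. For each $t\ge1$, a 3SAT formula of size $n$
can be mapped in time $n^{O(t)}$ to a projection game whose value is 1 if the
formula is satisfiable, and at most $2^{-\Omega(t)}$ otherwise.

Given a game, we form the following pool.
\begin{itemize}
\item For each $u\in U$ and $a\in\Sigma_U$, a model $X_{u,a}$ that predicts $+$
and costs $1/|U|$.
\item For each $v\in V$ and $b\in\Sigma_V$, a model $Y_{v,b}$ that predicts $-$
and costs $1/|V|$.
\item A model $Z$ that always answers $-$ and costs 1.
\end{itemize}
Let $N$ be the size of the pool, and put $\rho=2^{\log^{1-\xi}N}$,
$\kappa=\lceil400\rho\rceil$ and $D=100\kappa$.

To draw an example, choose $v\in V$ uniformly, and choose edges
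$(u_1,v),\dots,(u_D,v)$ at $v$ independently and uniformly. Let
$\psi_1,\dots,\psi_D$ be their maps. Choose the label $y\in\{+,-\}$ uniformly.
Then choose a set $J_b\subseteq[D]$ independently for each $b\in\Sigma_V$. If
$y=+$, it is a uniformly random singleton. If $y=-$, it is $[D]$ with
probability $1/D$ and empty otherwise. The model $X_{u,a}$ answers if and only
if some $j$ has $u_j=u$ and $j\in J_{\psi_j(a)}$. The model $Y_{v',b}$ answers
if and only if $v'=v$ and $J_b=[D]$.

\claim{1} If the game has value 1, some cascade has zero error and cost at
most 3.

\claimproof{1}
Take a labeling that satisfies every edge. Run all the models $Y_{v',b_{v'}}$,
then all the models $X_{u,a_u}$, and then $Z$. Note that $\psi_j(a_{u_j})=b_v$
for every $j$. If $y=+$, no $Y$ model answers, and $X_{u_j,a_{u_j}}$ answers for
the element $j$ of $J_{b_v}$. If $y=-$ and $J_{b_v}=[D]$, then $Y_{v,b_v}$
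answers. If $y=-$ and $J_{b_v}$ is empty, only $Z$ answers. The prediction is
correct in each case.

\claim{2} If the game has value $\gamma\le1/(100D^8)$, every fixed-order policy
of cost at most $4\rho$ has error at least $0.46$.

\claimproof{2}
Truncate each order in the mixture to its longest prefix of cost at most
$\kappa$. By Markov's inequality, the policy goes beyond the prefix with
probability at most $0.01$. It therefore suffices to fix a set of models of
total cost at most $\kappa$, and show that any function of their outputs has
error at least $0.47$.

Let $A_u$ be the set of $a$ for which $X_{u,a}$ is in this set, and let $B_v$ be
the set of $b$ for which $Y_{v,b}$ is. The average of $|A_u|$ and the average of
$|B_v|$ are both at most $\kappa$. So some $Y$ model in the set answers with
probability at most $\kappa/D=0.01$.

Say that $j\ne j'$ \emph{collide} if $\psi_j(A_{u_j})$ and
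$\psi_{j'}(A_{u_{j'}})$ intersect. Fix $j\neq j'$. Both $u_j$ and $u_{j'}$ are
uniform in $U$, so the probability that $A_{u_j}$ or $A_{u_{j'}}$ has more than
$D^3$ elements is at most $2\kappa/D^3$. Let $\eta$ be the probability that
neither does and that $j,j'$ collide. Label each $u$ by a random element of
$A_u$. Independently, label each $v$ by choosing a random edge $e=(u',v)$ and
applying $\psi_e$ to a random element of $A_{u'}$. Use arbitrary labels when
these sets are empty. This labeling satisfies an expected fraction of at least
$\eta/D^6$ of the edges, so $\eta\le D^6\gamma$. Hence some pair collides with
probability at most
\[
\frac{D^2}{2}\left(\frac{2\kappa}{D^3}+D^6\gamma\right)\le0.02 .
\]

Condition on $v$ and on edges for which no pair collides. The label $y$ is still
uniform. Each $b\in\Sigma_V$ lies in $\psi_j(A_{u_j})$ for at most one $j$, so
the $X$ models in our set depend on $J_b$ only through at most one bit
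$\mathbb{I}[j\in J_b]$. Under either value of $y$, these bits are independent
and each equals 1 with probability $1/D$. The outputs of the $X$ models are
therefore independent of $y$. It follows that, without the conditioning, any
function of those outputs has error at least $0.48$. The $Y$ models can lower
this by at most $0.01$, and the output of $Z$ is constant.

\medskip
Finally, take $t=\lceil\log^{1/\xi}n\rceil$. Then $N=n^{O(t)}$ is
quasi-polynomial, and $\log D=O((t\log n)^{1-\xi})=O(t^{1-\xi^2})=o(t)$. So for
large $n$, claim 2 applies to every unsatisfiable formula. For a satisfiable
formula, the supposed algorithm finds a policy with error at most $1/3$ and cost
at most $3\rho$. Since the cost on any input is at most $N$, we can estimate the
error and cost of the returned policy well enough to tell these cases apart,
using $\mathrm{poly}(N)$ samples. This decides 3SAT in randomized
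quasi-polynomial time.
\end{proof}

The next two results hold for policies of any form. They adapt known reductions,
those of \citet{cicalese} and \citet{kss} respectively.

\begin{theorem}\label{thm:log}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $c_0>0$ such
that no algorithm with running time $\mathrm{poly}(N,K,1/\epsilon)$ finds, with
probability at least $2/3$, a policy with loss at most $\epsilon$ and cost at
most $c_0\ln(K/\epsilon)\cdot\opt$. This holds even for binary classification
with $\lambda=0$ and unit costs.
\end{theorem}
\begin{proof}
It is NP-hard to approximate set cover on $n$ elements within a factor
$\frac12\ln n$ \citep{dinur}. Take an instance whose smallest cover has size
$k\le n$. For each set, create a model that answers $+$ on the elements of that
set. Add a model that always answers $-$. With probability $1/2$ an example is a
uniformly random element, labeled $+$. Otherwise it is a blank input that lies
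in no set, labeled $-$. Let $K=n+1$ and $\epsilon=1/(16n)$. Then
$\opt\le k+1\le2k$.

Suppose that a policy has error at most $\epsilon$ and cost at most
$\rho\cdot\opt$, and fix its random bits at random. By Markov's inequality, with
probability at least $1/2$ the resulting deterministic policy has error less
than $1/(2n)$ and cost at most $8\rho k$. It is then correct on every input. The
sets it evaluates on the blank input form a cover, because an uncovered element
would get the same prediction as the blank input. There are at most $16\rho k$
of these sets. Since $\ln(K/\epsilon)=O(\ln n)$, the theorem follows.
\end{proof}

\begin{theorem}\label{thm:dnf}
Suppose that an algorithm with running time $\mathrm{poly}(N,1/\epsilon)$ finds,
with probability at least $2/3$, a policy of any cost with loss at most
$\lambda+\epsilon$, whenever some cascade $S$ has $L(S)\le\lambda$ and the
conditional loss of $S$ given the pattern depends only on the stage. Then DNF
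formulas are PAC-learnable in polynomial time.
\end{theorem}
\begin{proof}
Let the label $y\in\{0,1\}$ be given by a DNF formula with $s$ terms. Allow
predictions in $[0,1]$, with loss $|\hat y-y|$. For each literal, create a model
that answers $1/2$ when the literal is false. Add a model that always answers 1.

If $\Pr[y=1]<1/3$, the constant 0 has error less than $1/3$. Otherwise some term
is satisfied with probability at least $1/(3s)$. Consider the cascade that runs
the models for the literals of this term and then answers 1. Its loss is exactly
0 at the last stage and exactly $1/2$ at every other stage. So the algorithm,
run with $\lambda=\frac12-\frac1{6s}$ and $\epsilon=\frac1{12s}$, returns a
policy with loss at most $\frac12-\frac1{12s}$. Predicting 1 with probability
$\hat y$ gives a randomized hypothesis with the same error. We obtain a weak
learner under every distribution, and boosting \citep{schapire} makes it a
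strong one.
\end{proof}

DNF formulas are not learnable in polynomial time under the assumption of
\citet{daniely} on refuting random $k$-SAT formulas. Under that assumption,
Definition~\ref{def:cert} must maximize over earlier stages as well as the
current one.

\subsection{Adaptive policies as benchmarks}\label{sec:adaptive}

A head can itself be an adaptive policy, so Theorem~\ref{thm:main} also applies
to some adaptive benchmarks. Suppose that we have $N$ unit-cost models, each
with at most $s$ possible outputs (for example, a label with a discretized
confidence), and that there are at most $s$ labels. A \emph{policy tree}
evaluates a model at each internal node, branches on its output, and predicts a
label at each leaf. We assume that no model is repeated along a path.

Call a tree \emph{$r$-thin} if it has a root-to-leaf path, the \emph{spine},
such that every subtree hanging off the spine has depth at most $r$. The spine
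may have any length. The certified loss of the tree is as in
Definition~\ref{def:cert}, where the pattern is the vector of all $N$ outputs.
The stage of an input is the place where it leaves the spine, and the leaf of
the spine counts as the last stage.

\begin{corollary}\label{cor:thin}
Fix $r$, and let $\lambda<1$. Suppose that some $r$-thin tree with between 1 and
$K$ internal nodes on its spine has certified loss at most $\lambda$ and
expected cost $C^*$. In time polynomial in $N$, $s$, $K$, $1/\epsilon$ and
$\log(1/\beta)$ we can learn, with probability at least $1-\beta$, a policy with
loss at most $\lambda+\epsilon$ and expected cost
$O(\epsilon^{-1}\log(K/\epsilon))\cdot C^*$.
\end{corollary}
\begin{proof}
Form a new pool. It has a gate ``the output of $m$ differs from $o$'' for each
model $m$ and output $o$, and one gate that always answers. Its patterns
correspond to output vectors. Give each gate cost $r+2$, and let its heads be
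all policy trees of depth at most $r+1$. For fixed $r$, the parameter $d$ is
polynomial. The oracle $\fit$ can be computed exactly in polynomial time, by
trying each root and recursing on each of its outputs.

The thin tree is a cascade over this pool, with one stage for each node of the
spine and the same certified loss. An input of stage $i$ costs $(r+2)i$ in the
cascade and at least $\max\{1,i-1\}\ge i/2$ in the tree. So the cascade costs at
most $2(r+2)C^*$. Apply Theorem~\ref{thm:main} with $K+1$ stages, and with both
accuracy parameters equal to $1/\lceil20/\epsilon\rceil$.
\end{proof}

This needs no adaptive submodularity. Some restriction on the shape of the tree
appears unavoidable, because decision trees are not PAC-learnable in polynomial
time, regardless of cost, if LWE is subexponentially hard \citep{vardi}.

\section{Related work}

The closest work is that of \citet{streeter}, from which we take the problem and
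the notion of a pool of abstaining models. Its analysis builds on min-sum set
cover \citep{flt,munagala}. It gives a better ratio than ours, loses no accuracy
on the validation set, and allows some reuse of computation. However, it
compares only with stages that are accurate without their predecessors.

More recently, \citet{shankar} showed that a version of cascade assembly is
NP-hard and proposed a greedy procedure, and \citet{yang} derived index policies
for models arranged in a prescribed graph. In the correlated Pandora's box
problem, constant factors are achievable against fixed orders
\citep{chawla,gergatsouli}. There the value of a box is revealed when it is
opened, whereas the loss of a prediction is never revealed at test time.
Theorem~\ref{thm:order} shows that, under its assumption, no such guarantee is
possible here with a fixed-order output. For an explicit table of $n$ examples,
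\citet{cicalese} find a decision tree whose cost is within $O(\log n)$ of
optimal. Such a tree may have a leaf for every example, so this gives no
guarantee on new data.

In learning theory, a cascade of constant predictors is a decision list.
\citet{rivest} learns these without regard to length, and \citet{hancock} show
that short lists are hard to find. \citet{dhagat} and \citet{kivinen} use
repeated set cover to get hypotheses whose size bounds grow exponentially with
the number of alternations or levels of exceptions. Attaching a list of
exceptions to each rule is the idea behind ripple-down rules \citep{compton},
and an appeal policy is such a system in which nodes are shared. Expected
evaluation cost was studied by \citet{kaplan}, for classes including
conjunctions, and by \citet{greiner}, whose efficient algorithm handles a
constant number of tests. The monotonicity in Definition~\ref{def:cert}
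parallels the probabilistic decision lists with decreasing probabilities of
\citet{ks}. Competing with an upper bound on the noise rate is the usual goal
under Massart noise \citep{dgt}. Neither of these two works considers
evaluation cost.

Several of our tools are borrowed. Raising optimistic heights follows the
push--relabel method of \citet{goldberg}. The entry index is a variant of the
index of \citet{weitzman}. Lemma~\ref{lem:batch} is the greedy argument for
coverage with group budgets \citep{chekuri}, and mixing two solutions found at
nearby prices is standard in Lagrangian relaxation \citep{jain}. The
distribution in Theorem~\ref{thm:order} is modeled on the partition systems of
\citet{feige} and on the moment-matching construction of \citet{fgrw}.

\section{Conclusions}

For additive costs, we showed how to learn a policy that nearly matches the
certified loss of any cascade, however its stages depend on one another, at
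$O(\delta^{-1}\log(K/\epsilon))$ times its average cost. Under a standard
complexity assumption, no fixed order of models that can be found efficiently
comes close to this guarantee.

Several questions remain. We do not know whether the factor $1/\delta$ is
needed, or whether the dependence on $K$ can be removed when $\epsilon$ is
constant, since Theorem~\ref{thm:log} uses a small $\epsilon$. Our analysis does
not let the benchmark share computation between stages. Nor do we know whether
quasi-polynomial time suffices to compete with all small policy trees. Finally,
our results are theoretical, and it remains to measure how close certified loss
is to true loss on real pools of models.

\end{document}
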